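# Sampling Sparse and Correlated Signals Without Incoherence: Exact Recovery, Noise Amplification, and Analog Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmed, Shamshad and Hameed acquire $M$ signals of rank $R$, sharing $S$ frequencies in a band of width $W$, with a few fast converters and many slow ones. Their guarantee requires a slow rate $\Omega\gtrsim\mu_0^2R\log^2W$, where the coherence $\mu_0^2$ can be as large as $S/R$. We determine what happens when coherence is not controlled. For sufficiently sparse spectra, every fixed ensemble is recovered exactly, with high probability, at the smallest possible rate $\Omega=R$. The worst-case noise amplification is exponential in $S\log\frac{\Omega}{\Omega-R+1}$, which is about $RS/\Omega$. It drops to quasi-polynomial at a sharp threshold, the Landau rate $\Omega=S$. We also prove an exponential lower bound for every linear front end with $o(MR)$ state variables that samples at a fixed fraction of the rate $MS$.

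## I. Introduction

An array of $M$ sensors often records mixtures of only $R\ll M$ latent signals. If these also share a set of $S\ll W$ frequencies, the ensemble is called sparse and correlated (S&C). Sparsity alone permits about $S$ samples per second per sensor, the Landau rate [10]. The architecture of [1] uses correlation to go lower: most channels are modulated, integrated over windows of length $1/\Omega$, and read once per window, with $\Omega$ close to $R$.

The sampling theorem in [1] achieves this only for signals whose energy is spread over time. The reason given is that the converters might see mostly zeros when a signal is localized. However, a nonzero signal with $S$ frequencies cannot vanish on $S$ consecutive chips. This raises a question: *does spectral sparsity make the coherence assumption unnecessary, and at what cost?*

***Our Contributions:*** We show that coherence is unnecessary for exact recovery, and we compute its effect on stability. Let $\kappa$ be the factor by which noise in the slow channels is amplified. For sufficiently large $W$, its worst case behaves as follows. Precise statements are in Section VI.

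| Slow rate | Worst-case $\log\kappa$ |
|---|---|
| $\Omega<R$ | $\infty$ |
| $R\le\Omega\le(1-\varepsilon)(1-1/R)S$ | $\Theta_\varepsilon\big(S\log\frac{\Omega}{\Omega-R+1}\big)$, up to an additive $O(\log S)$ |
| $\Omega\ge(1+\varepsilon)S$ | $O_\varepsilon(\log 2R\cdot\log\Omega)$ |

We then trace the instability to a lack of analog memory. Any linear front end needs on the order of $MR$ state variables to avoid it, whereas the architecture of [1] has $M$.

***Organization of the paper:*** Sections II–IV describe the signals, the samples and the algorithm. Section V introduces $\kappa$, and Section VI states the theorems. Related work is discussed in Section VII. The proofs follow the conclusion.

Throughout, $C,c>0$ are absolute constants, $c_\varepsilon>0$ depends only on $\varepsilon$, and $[n]=\{1,\dots,n\}$.

## II. Signal Model

The ensemble $X_c(t)$ consists of real $1$-periodic signals $x_1,\dots,x_M$ spanning a space of dimension $R\le M$. Their frequencies lie in a common set of at most $S$ integers in $(-W/2,W/2)$, where $W\ge S$ is odd. We write $\|x\|^2=\int_0^1x^2$ and $\|X_c\|^2=\sum_m\|x_m\|^2$.

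The *chip sequence* of a signal $x$ is
$$\bar x[\ell]=\sqrt W\int_{(\ell-1)/W}^{\ell/W}x(t)\,dt,\qquad \ell\in[W].$$
Integration scales the magnitude of frequency $\omega$ by $\sin(\pi\omega/W)/(\pi\omega/W)$. Hence $\bar x$ has the same frequencies as $x$, and
$$\tfrac2\pi\|x\|\le\|\bar x\|_2\le\|x\|.\tag{1}$$
Call $f\in\mathbb R^W$ an *$S$-tone sequence* if its DFT has at most $S$ nonzero entries.

Let $F$ be the unitary DFT matrix, and define $H\in\mathbb C^{M\times W}$ by requiring that $HF^*$ have rows $\bar x_m$. Then $H$ has rank $R$ and at most $S$ nonzero columns. By (1), it suffices to estimate $H$. Let $V\in\mathbb R^{W\times R}$ be an orthonormal basis for the span of the $\bar x_m$.

## III. Sampling Architecture and Observations in Matrix Form

We use the hardware of [1] unchanged. A Haar orthogonal matrix $A$ mixes the channels. Its first $M_1$ rows form $A_1$, and its remaining $M_2$ rows form $A_2$. Every mixed signal is multiplied by one waveform with independent uniform signs $b[1],\dots,b[W]$. The two groups of channels are integrated and sampled at rates $\Omega$ and $\Delta$, where $\Omega\mid\Delta\mid W$.

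Let $D=\operatorname{diag}(b)$, and let $P_{\Omega,W}$ sum a vector over the consecutive *windows* $\mathcal B_1,\dots,\mathcal B_\Omega$ of length $L=W/\Omega$. With $Q_1=P_{\Omega,W}DF$ and $Q_2=P_{\Delta,W}DF$, the observations are
$$Y_i=A_iHQ_i^*+E_i,\qquad\|E_i\|_F\le\delta_i,\qquad i=1,2.$$
The ensemble is fixed before $A$ and $D$ are drawn. The noise may depend on both. As in [1], the column-space measurements are
$$Y_c=A^*\begin{bmatrix}Y_1\\Y_2P_{\Omega,\Delta}^*\end{bmatrix}=HQ_1^*+E_c,\qquad\|E_c\|_F\le\delta_c:=\delta_1+\sqrt{\Delta/\Omega}\,\delta_2.$$

## IV. Signal Reconstruction Algorithm

First, for each row $y$ of $Y_2$, minimize $\|z\|_1$ subject to $\|y-zQ_2^*\|_2\le\delta_2$. Stack the solutions into $Y_r$. Second, put $\beta=2\sqrt{M/M_2}$ and compute
$$\hat B\in\operatorname*{argmin}_{B\in\mathbb R^{M\times M_2},\ \|B\|\le\beta}\|Y_c-BA_2Y_c\|_F,\qquad\hat H=\hat BY_r.\tag{2}$$
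This is a small variant of the two-step method of [1]. The norm constraint lets us handle noise that depends on $A$.

## V. Coherence and Noise Amplification

The coherence of [1] is $\mu_0^2=(W/R)\max_\ell\|V^Te_\ell\|_2^2$. Every $S$-tone sequence satisfies $|f[\ell]|^2\le(S/W)\|f\|_2^2$, so
$$\mu_0^2R\le S.$$
Define
$$G=P_{\Omega,W}DV,\qquad\kappa=\Big(\min_{\|x\|_2=1}\|Gx\|_2\Big)^{-1}.$$
This quantity controls the reconstruction error from both sides.

**Proposition 1.** *(i) Let $\Delta\ge CS\log^6W$ and $M_2\ge C(R+\log W)$. With probability $1-O(1/W)$, whenever $\kappa<\infty$,*
$$\|\hat H-H\|_F\le C\sqrt{M/M_2}\,\big(\kappa\,\delta_c+\sqrt{M_2}\,\delta_2\big).$$
*Without noise, $M_2\ge R$ suffices for the exact formula $H=Y_c(A_2Y_c)^\dagger Y_r$.*

*(ii) Let $M_1\ge1$ and $\lambda>0$. Some $H'$ of rank at most $R$, with no new frequencies, satisfies $\|H'-H\|_F=\lambda$, has the same fast samples as $H$, and has slow samples within $\lambda/\kappa$ of those of $H$.*

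## VI. Sampling Theorems

The first theorem removes coherence under a mild condition on $W$.

**Theorem 1.** *Fix any S&C ensemble. If $C(R+\log W)\le\Omega\le W/(2S)$, then with probability at least $1-1/W$,*
$$\kappa\le CW^3\exp\Big(\frac{CS(R+\log W)}{\Omega}\Big).$$
*In particular, under the conditions of Proposition 1(i), noiseless recovery is exact with probability $1-O(1/W)$.*

The second theorem locates both thresholds and identifies the exponent between them.

**Theorem 2.** *Let $\Omega\ge R$, $0<p\le1/2$ and $0<\varepsilon<1$. Put*
$$\Lambda=S\log\frac{\Omega}{\Omega-R+1}.$$
*Each bound below holds with probability at least $1-p$.*

*(a) If $W\ge CS^2\Omega^3/p^2$, then for every fixed ensemble,*
$$\log\kappa\le C\Lambda+C\log(S\Omega/p).$$

*(b) If in addition $\Omega\ge(1+\varepsilon)\mu_0^2R$, and in particular if $\Omega\ge(1+\varepsilon)S$, then*
$$\log\kappa\le C\varepsilon^{-1}\log(2R)\log\frac{\Omega}{\varepsilon p}.$$

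*(c) If $W\ge S\ge12/\varepsilon$ and $\Omega\le(1-\varepsilon)(1-1/R)S$, then for some fixed ensemble,*
$$\log\kappa\ge c_\varepsilon\Lambda-\log\big(5\sqrt{R/p}\big).$$

The third theorem concerns arbitrary hardware. A *linear front end of rate $N$* is a possibly random linear map $\mathcal A:L^2([0,1))^M\to\mathbb R^N$ whose $i$th output is read at a prescribed time $t_i\in\mathbb R/\mathbb Z$. We normalize its gain so that $\mathbb E\|\mathcal AX\|_2^2\le\|X\|^2$ for every $X$.

The front end has *memory at most $K$* if, for every arc $I=(a,b]$, the map from inputs supported in $I$ to outputs read outside $I$ has rank at most $K$. Every causal linear circuit with $K$ state variables has this property, because the map factors through the state at time $b$. This includes time-varying circuits, started from rest or in periodic steady state. The architecture of Section III has memory at most $M$.

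**Theorem 3.** *Let $0<\varepsilon<1/3$ and $S\ge12/\varepsilon$. Suppose a linear front end has memory $K\le\varepsilon MR$ and rate $MR\le N\le(1-3\varepsilon)MS$. For every measurable decoder and every $\delta>0$, there is a fixed S&C ensemble of rank at most $R$ with the following property. With probability at least $1/2$, some noise vector of norm at most $\delta$ forces*
$$\|\hat X_c-X_c\|\ge c_\varepsilon\,\delta\,\exp\big(c_\varepsilon MRS/N\big).$$

*Proof:* The proofs are given in Section IX.

### A. Discussion on Theorems 1–3

*Sampling rate.* Theorem 1 gives exact recovery at the cumulative rate
$$O\big((R+\log W)(M+S\log^6W)\big).$$
In [1], the slow channels alone require $\mu_0^2MR\log^2W$ samples per second, which can be $MS\log^2W$.

Theorem 2(a) permits $\Omega=M_2=R$. The cumulative rate is then $R(M+\Delta-R)$, against $R(M+S-R)$ degrees of freedom. The ratio tends to one as $M/\Delta\to\infty$.

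*The exponent.* For $R\ge C\log W$ and $CR\le\Omega\le\min\{S/2,W/(2S)\}$, Theorems 1 and 2(c) show that the worst case is
$$\log\kappa=\Theta(RS/\Omega).$$

*The bandwidth condition.* At $\Omega\asymp R$, Theorem 1 requires $W\gtrsim RS$. This cannot be dropped. Suppose $S\mid W$, and consider the sequences of period $S$ that vanish outside the residues $1,\dots,R$. They form an $R$-dimensional space of $S$-tone sequences, whose support meets at most $(W/S)(R/L+2)$ windows. If $\Omega\le S/2$ and $W<RS/4$, this number is below $R$, so $\kappa=\infty$ for every waveform.

### B. Choosing $\Omega$ and the memory

When $R\gg\log^2S$, parts (b) and (c) of Theorem 2 give a sharp transition at $\Omega=S$. Below it, $\kappa$ can be exponential in $R$. Just above it, $\kappa=e^{o(R)}$. Thus this hardware cannot use correlation to go stably below the Landau rate for all ensembles.

More memory solves the problem. Give every mixed signal $q=\lceil C(R+\log W)\rceil$ modulators, using the same $q$ independent waveforms in each channel, and integrate over the whole period. Keep the fast branches. This replaces $P_{\Omega,W}D$ by a dense sign matrix scaled by $q^{-1/2}$. Then $\kappa\le2$ with probability $1-O(1/W)$ [9, Thm. 5.39], and the proof of Proposition 1 applies.

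The memory of this design is $Mq+M_2$, and its rate is $Mq+M_2\Delta$. So for $R\ge\log W$, the memory requirement in Theorem 3 has the correct order.

## VII. Related Work

The closest results are [1] and the lemma from [2] on which it relies. They give $\kappa\le\sqrt2$ for $\Omega\gtrsim\mu_0^2R\log^2W$ and make no claim below that rate. The fast channels are random demodulators [5], whose guarantee we use unchanged.

Ahmed and Romberg [3], [4] remove coherence assumptions by adding random filters. Theorem 3, which allows $S=W$, bounds from below the total order of any filters that do this stably. Dense nested measurements also need no incoherence [11], but they are not subject to a memory constraint.

In the general compressed sensing model of [12], coherence is necessary even for exact recovery. Here spectral sparsity separates exact recovery from stable recovery. A similar separation, with exponential ill-conditioning below a threshold, occurs in super-resolution [13].

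Several of our tools come from earlier work:

- The analytic inputs are Nazarov's forms of Turán's lemma [6], [7], which we transfer to chip sequences.
- Lemma 2 adapts an argument of Halász and Kós, described in [8].
- Exponentially concentrated trigonometric polynomials are classical [14]. Lemma 4 is an elementary version with the uniformity we need.
- The determinant potential in Theorem 1 is familiar from the analysis of linear bandits.
- The proof of Theorem 2 draws on maximal-volume submatrices [15], exchange paths in determinant maximization [16], and the relation between cycle products and distance to singularity [17].
- Measuring memory by a rank is standard in realization theory [18].

## VIII. Conclusion

For sufficiently sparse spectra, the two-rate architecture needs no coherence assumption for exact recovery. Worst-case stability requires either the Landau rate or on the order of $MR$ analog state variables.

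Our results concern exactly sparse, exactly low-rank ensembles and bounded adversarial noise. We have not determined the constant in the exponent, whether Theorem 2(b) admits a polynomial bound, or how far the condition on $W$ in Theorem 2 can be relaxed.

## IX. Proofs

Let $\|f\|_{(n)}$ be the Euclidean norm of $f$ on $\mathcal B_n$. For $x\in\mathbb R^R$, write
$$|x|_n^2=\|Vx\|_{(n)}^2=x^T\Sigma_nx.$$
Then $\sum_n\Sigma_n=I$ and $\operatorname{tr}\Sigma_n\le\mu_0^2R/\Omega$. The rows $g_n^T$ of $G$ are independent, and
$$g_n^Tx=\sum_{\ell\in\mathcal B_n}b[\ell]\,(Vx)[\ell].$$

### A. Proof of Proposition 1

By [5, Thm. 2], when $\Delta\ge CS\log^6W$, the following holds with probability $1-O(1/W)$: the $\ell_1$ program recovers every $S$-sparse vector to within $C\delta_2$, for all noise of norm at most $\delta_2$. Hence $\|Y_r-A_2H\|_F\le C\sqrt{M_2}\,\delta_2$.

Let $U$ be a real orthonormal basis for the column space of $H$. The matrix $AU$ is distributed as $Z(Z^TZ)^{-1/2}$, where $Z$ is $M\times R$ standard Gaussian. The singular values of an $m\times R$ Gaussian matrix lie within $\sqrt R+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [9, Cor. 5.35]. Applying this to $Z$ and to its last $M_2$ rows gives $\sigma_{\min}(A_2U)\ge1/\beta$ with probability $1-O(1/W)$.

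Thus $B_0=U(A_2U)^\dagger$ is feasible in (2), and $B_0A_2H=H$. It follows that $\|(I-\hat BA_2)Y_c\|_F\le(1+\beta)\delta_c$, and so
$$\|(I-\hat BA_2)HQ_1^*\|_F\le2(1+\beta)\delta_c.$$
The rows of $(I-\hat BA_2)HF^*$ lie in the span of $V$. Therefore $\|(I-\hat BA_2)H\|_F\le2\kappa(1+\beta)\delta_c$. The error bound follows from
$$\hat H-H=\hat B(Y_r-A_2H)-(I-\hat BA_2)H.$$

Without noise, $\kappa<\infty$ implies that $Y_c$ has the same column space as $U$. If $M_2\ge R$, then $A_2U$ has full column rank almost surely, and $Y_c(A_2Y_c)^\dagger=B_0$. This gives the exact formula.

For (ii), take $H'=H+\lambda u(Vx)^TF$, where $u\in\ker A_2$ is a unit vector and $x$ is a unit vector minimizing $\|Gx\|_2$. ∎

### B. Energy outside a few windows

We use two theorems of Nazarov. Let $g$ be a trigonometric polynomial with at most $S$ terms, and let $E$ be a subset of the circle of normalized measure $\nu>0$. Then:

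- $\sup|g|\le(C/\nu)^{S-1}\sup_E|g|$, by [6].
- If $\nu\ge1/3$, then $\|g\|_{L^2}\le e^{C(S-1)(1-\nu)}\|g\|_{L^2(E)}$, by [7].

For $\nu<1/3$, apply the first bound to the part of $E$ on which $|g|^2$ is at most twice its mean over $E$. This part has measure at least $\nu/2$. The two cases together give
$$\|g\|_{L^2}\le\nu^{-CS}\|g\|_{L^2(E)}.\tag{3}$$

**Lemma 1.** *Let $L\ge2S$, let $f$ be an $S$-tone sequence, and let $J\subset[\Omega]$ satisfy $|J|\le k<\Omega$. Then*
$$\sum_{n\notin J}\|f\|_{(n)}^2\ge\tau_k^2\|f\|_2^2,\qquad\tau_k:=\frac cS\Big(1-\frac k\Omega\Big)^{CS}.$$

*Proof.* We first construct a continuous extension of $f$ that is controlled by nearby samples. Write $f[\ell]=\sum_{j=1}^sc_je^{i\phi_j\ell}$, with the $\phi_j$ distinct modulo $2\pi$. By adding terms with zero coefficients, arrange that $s=2r+1\in\{S,S+1\}$. Put
$$\Psi(\zeta)=\prod_{j=1}^s\sin\frac{\zeta-\phi_j}2,$$
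and let $\phi_*$ maximize $|\Psi|$ on $\mathbb R$. Choose all representatives $\phi_j$ in $(\phi_*-2\pi,\phi_*)$, which does not change $|\Psi|$. The function $g(t)=\sum_jc_je^{i\phi_jt}$ is $W$-periodic, and $\int_0^W|g|^2=\|f\|_2^2$.

Fix $|u|\le1/2$. Let $q(\phi)=\sum_{|m|\le r}q_me^{im\phi}$ interpolate $e^{iu\phi}$ at the $\phi_j$. The Lagrange formula and the residue theorem give, for $\phi\in(\phi_*-2\pi,\phi_*)$,
$$e^{iu\phi}-q(\phi)=\frac{\Psi(\phi)}{4\pi i}\oint\frac{e^{iu\zeta}\,d\zeta}{\Psi(\zeta)\sin\frac{\zeta-\phi}2}.$$
The contour is the boundary of the strip $\phi_*-2\pi<\operatorname{Re}\zeta<\phi_*$, and the integrand decays at both ends of the strip.

We have $|\sin\frac{a+iy}2|^2=\sin^2\frac a2+\sinh^2\frac y2$. On either boundary line, with $y=\operatorname{Im}\zeta$, this gives
$$|\Psi(\zeta)|\ge|\Psi(\phi_*)|\cosh\tfrac y2,\qquad\big|\sin\tfrac{\zeta-\phi}2\big|^2\ge2\big|\sin\tfrac{\phi_*-\phi}2\,\sinh\tfrac y2\big|.$$
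Also $|e^{iu\zeta}|\le2\cosh(y/2)$, and $|\sinh(y/2)|^{-1/2}$ is integrable on $\mathbb R$. Hence
$$|q(\phi)|\le1+C\big|\sin\tfrac{\phi_*-\phi}2\big|^{-1/2}.$$
The right side is integrable over a period, so $|q_m|\le C$ for all $m$. Since $g(\ell+u)=\sum_mq_mf[\ell+m]$, we obtain
$$|g(\ell+u)|^2\le CS\sum_{|m|\le r}|f[\ell+m]|^2.\tag{4}$$

Let $E$ be the union of the intervals $[\ell-\frac12,\ell+\frac12]$ over those $\ell$ for which $\ell-r,\dots,\ell+r$, taken modulo $W$, avoid the windows in $J$. Since $2r\le L/2$, its normalized measure satisfies
$$\nu\ge\max\Big\{1-\frac{3k}{2\Omega},\ \frac{\Omega-k}{2\Omega}\Big\}\ge\Big(1-\frac k\Omega\Big)^2.$$
By (4), $\int_E|g|^2\le CS^2\sum_{n\notin J}\|f\|_{(n)}^2$. Now apply (3). ∎

### C. Proof of Theorem 1

Set
$$k=\lceil48R+96\log W\rceil\le\Omega/2,\qquad a=\frac{\tau_k^2}{2\Omega},\qquad\sigma=\frac a{3\sqrt L}.$$
We reveal $k$ rows of $G$ adaptively, starting from $\Xi_0=\sigma^2I$. At step $j$, let $x$ be a unit eigenvector for the least eigenvalue of $\Xi_{j-1}$. By Lemma 1, some unrevealed window $n$ has $|x|_n^2\ge2a$. Reveal $g_n$ and put $\Xi_j=\Xi_{j-1}+g_ng_n^T$. Call the step a success if $(g_n^Tx)^2\ge a$.

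The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality, each step succeeds with conditional probability at least $1/12$. By Chernoff's bound, there are at least $2R$ successes with probability at least $1-1/W$.

On this event, suppose that $\sigma_{\min}(G)\le\sigma$. Since $\Xi_j\preceq\sigma^2I+G^TG$, every $\Xi_j$ has least eigenvalue at most $2\sigma^2$. Each step multiplies the determinant by $1+g_n^T\Xi_{j-1}^{-1}g_n\ge1$. On a success, this factor is at least $a/(2\sigma^2)$. Therefore
$$\det\Xi_k\ge\sigma^{2R}\Big(\frac a{2\sigma^2}\Big)^{2R}=\Big(\frac{9L}4\Big)^R.$$
But $\|G\|^2\le L$ gives $\det\Xi_k\le(2L)^R$, a contradiction. Thus
$$\kappa\le6\Omega\sqrt L\,\tau_k^{-2}\le CW^3e^{CSk/\Omega}.\qquad∎$$

### D. Anti-concentration and row exchange

**Lemma 2.** *For every $S$-tone sequence $f$, every window $n$ and every $\gamma>0$,*
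$$\mathbb P\Big(\Big|\sum_{\ell\in\mathcal B_n}b[\ell]f[\ell]\Big|<\gamma\|f\|_{(n)}\Big)\le\gamma+\frac{CS}{\sqrt L}.$$

*Proof.* We may assume $L\ge16S^2$ and $\|f\|_{(n)}>0$. Put $d=\lfloor(L-1)/(2S)\rfloor\ge L/(4S)$. By Halász's lemma (see [8, Sec. 1]), there is a polynomial $h$ of degree at most $d$ with $h(0)=1$, $h(1)=0$, and $|h|\le e^{2/d}$ on the unit circle.

Write $f[\ell]=\sum_jc_jz_j^\ell$ with $|z_j|=1$, and set
$$q(z)=\prod_jh(z/z_j)=1+\sum_{m=1}^{Sd}q_mz^m.$$
Then $f[\ell]=-\sum_{m\ge1}q_mf[\ell+m]$, and Parseval's identity gives $\sum_{m\ge1}|q_m|^2\le e^{4S/d}-1\le CS^2/L$. The same construction works backwards in time.

Every $\ell\in\mathcal B_n$ has at least $Sd$ chips of $\mathcal B_n$ on one side of it. Hence $|f[\ell]|\le CSL^{-1/2}\|f\|_{(n)}$. The Berry–Esseen theorem completes the proof. ∎

Let $\mathcal E_n=\{\Sigma_n^{1/2}u:\|u\|_2\le1\}$, so that $\max_{h\in\mathcal E_n}h^Tx=|x|_n$. A *$j$-exchange* of $G$ replaces $j$ of its rows $g_n$ by arbitrary members of the corresponding sets $\mathcal E_n$. Let $G_T$ be an $R\times R$ row submatrix of $G$ with the largest absolute determinant.

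**Lemma 3.** *Let $\Omega\ge R$, $W\ge CS^2\Omega^3/p^2$ and $\gamma=p/(4\Omega)$. With probability at least $1-p/2$, the matrix $G_T$ is invertible and, for all $j$, every $R\times R$ minor of every $j$-exchange has modulus at most $\gamma^{-j}|\det G_T|$.*

*Proof.* Define functions of the rows recursively. Let $\Phi_0$ be the largest modulus of an $R\times R$ minor, and put
$$\Phi_n=\max\Big\{\Phi_{n-1},\ \gamma\max_{h\in\mathcal E_n}\Phi_{n-1}\big|_{g_n=h}\Big\}.$$
Thus $\Phi_\Omega$ is the maximum of $\gamma^j|\text{minor}|$ over all $j$ and all $j$-exchanges.

Condition on all rows except $g_n$. Each minor is either independent of $g_n$ or linear in it. Hence
$$\Phi_{n-1}=\max\Big\{a,\ \max_{x\in\mathcal X}|g_n^Tx|\Big\}$$
for some $a\ge0$ and some compact set $\mathcal X$, neither of which depends on $g_n$. Let $x_*$ maximize $|x|_n$ on $\mathcal X$. If $|g_n^Tx_*|\ge\gamma|x_*|_n$, then $\Phi_n(G)=\Phi_{n-1}(G)$.

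By Lemma 2 and a union bound, $\Phi_\Omega(G)=\Phi_0(G)$ except with probability $\Omega(\gamma+CS/\sqrt L)\le p/2$.

Finally, a nonzero $S$-tone sequence cannot vanish on $S$ consecutive chips, by the Vandermonde determinant. So every $\Sigma_n$ is positive definite. Hence $\Phi_\Omega(G)>0$, and $G_T$ is invertible. ∎

### E. Proof of Theorem 2(a) and (b)

Work on the event of Lemma 3. Let $y_m$, $m\in T$, be the columns of $G_T^{-1}$. Then
$$\kappa\le\|G_T^{-1}\|\le\sqrt R\,\max_{m\in T}\|y_m\|_2.\tag{5}$$

*Part (a).* Let $n\notin T\setminus\{m\}$. Replacing row $m$ of $G_T$ by $h\in\mathcal E_n$ multiplies the determinant by $h^Ty_m$. Up to sign, the result is a minor of a $1$-exchange. Hence $|y_m|_n\le1/\gamma$.

This bound holds for all but $R-1$ windows, so Lemma 1 gives $\tau_{R-1}\|y_m\|_2\le\sqrt\Omega/\gamma$. Substituting into (5) proves (a).

*Part (b).* Since $\mathbb E\|G\|_F^2=R$, we may also assume $\|G\|^2\le2R/p$, at a further cost of $p/2$ in probability. Put $\alpha^2=\varepsilon p/(8R\Omega)$. For $m\in T$ and $n\in[\Omega]$, draw an edge $m\to n$ if $|y_m|_n\ge\alpha$.

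*Step 1: the graph expands.* Let $J\subset T$, let $Y_J$ have columns $(y_m)_{m\in J}$, and let $\Pi$ be the orthogonal projection onto their span. Then $\Pi=Y_JG_J\Pi$. If $n$ lies outside the out-neighborhood $\mathcal N(J)$, this gives
$$\operatorname{tr}(\Sigma_n\Pi)\le\|\Sigma_n^{1/2}Y_J\|_F^2\,\|G\|^2\le\frac{\varepsilon|J|}{4\Omega}.$$
For every $n$, we have $\operatorname{tr}(\Sigma_n\Pi)\le\operatorname{tr}\Sigma_n\le1/(1+\varepsilon)$. These traces sum to $|J|$, so
$$|\mathcal N(J)|\ge(1+\varepsilon)(1-\varepsilon/4)|J|\ge(1+\varepsilon/2)|J|.$$

*Step 2: there is a short path.* Fix $m_0\in T$, and choose $m_1$ with $|y_{m_0}|_{m_1}\ge\|y_{m_0}\|_2/\sqrt\Omega$. The iterated neighborhoods of $\{m_1\}$ grow geometrically while they remain in $T\setminus\{m_0\}$, so they must leave this set. Take a shortest path $m_1\to\dots\to m_k$ with $m_k\notin T\setminus\{m_0\}$, allowing $k=1$. Its earlier vertices are distinct members of $T\setminus\{m_0\}$, and
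$$k\le\min\{R,\ 2+3\varepsilon^{-1}\log R\}.$$
Put $a_j=|y_{m_{j-1}}|_{m_j}$ and $\lambda=(a_1\cdots a_k)^{1/k}$. Then
$$\lambda^k\ge\alpha^{k-1}\|y_{m_0}\|_2/\sqrt\Omega.\tag{6}$$

*Step 3: $\lambda$ is bounded.* Set $w_0=1$ and $w_j=w_{j-1}a_j/\lambda$, so that $w_k=1$. Let
$$x=\sum_{j=0}^{k-1}\xi_jw_jy_{m_j},$$
where the $\xi_j$ are independent and uniform on $[-1,1]$. Given the other variables, the values of $\xi_{j-1}$ for which $|x|_{m_j}<w_{j-1}a_j/(2k)$ form a set of diameter at most $1/k$, by the triangle inequality. A union bound therefore yields a choice of the $\xi_j$ with
$$|x|_{m_j}\ge\lambda w_j/(2k),\qquad1\le j\le k.$$
For this nonzero $x$, we have $|g_{m_j}^Tx|\le w_j$ for $1\le j<k$ and $|g_{m_0}^Tx|\le w_k$. All other rows of $G_T$ annihilate $x$.

Choose $h_j\in\mathcal E_{m_j}$ with $h_j^Tx=|x|_{m_j}$. Subtract a multiple of $h_j$ from row $m_j$ for each $1\le j<k$, and a multiple of $h_k$ from row $m_0$, so that the resulting matrix annihilates $x$. Each multiplier has modulus at most $2k/\lambda$.

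Expand the vanishing determinant by multilinearity. One term is $\det G_T$. Each term containing $i$ of the vectors $h_j$ is, up to sign and multipliers, a minor of an $i$-exchange. Lemma 3 gives
$$1\le\Big(1+\frac{2k}{\lambda\gamma}\Big)^k-1,\qquad\text{so}\qquad\lambda\le\frac{3k^2}\gamma.$$

By (6), $\|y_{m_0}\|_2\le\sqrt\Omega\,\big(3R^2/(\alpha\gamma)\big)^k$. Since $m_0$ was arbitrary, (5) and the bound on $k$ prove (b). ∎

### F. Proofs of Theorem 2(c) and Theorem 3

Both lower bounds use latent signals concentrated in one burst.

**Lemma 4.** *Let $0<\theta,\varepsilon<1$, $S\ge12/\varepsilon$ and $R\le(1-\varepsilon)S\theta$. For every arc $I$ of length $\theta$, there is an $R$-dimensional space $\mathcal S$ of real trigonometric polynomials of degree at most $(S-1)/2$ such that*
$$\|1_{I^c}x\|\le\tau\|x\|\quad\text{for all }x\in\mathcal S,\qquad\tau:=3(1-\theta)^{c_\varepsilon S}.$$

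*Proof.* Center $I$ at zero. Let $s$ be the least odd integer with $s\ge(1-\varepsilon/2)S$, and let $d$ be the largest even integer with $d\le S-s$. Then $d\ge\varepsilon S/4$.

Consider the grid $u_j=(j-\frac{R+1}2)/s$, $j\in[s]$. Its first $R$ points lie in $[-\theta'/2,\theta'/2]$, where $\theta'=(1-\varepsilon/2)\theta$. With $T_d$ the Chebyshev polynomial, put
$$w(t)=T_d\Big(\frac{\cos\pi t}{\cos(\pi\theta/2)}\Big),\qquad\rho=\frac{\cos(\pi\theta'/2)}{\cos(\pi\theta/2)}.$$
Then $w$ is a trigonometric polynomial of degree $d/2$. It satisfies $|w|\le1$ outside $I$, and $w(u_j)\ge\frac12e^{d\operatorname{arccosh}\rho}$ for $j\le R$.

Let $\mathcal S$ consist of the products $x=wq$, where $q$ is real, has degree at most $(s-1)/2$, and vanishes at $u_{R+1},\dots,u_s$. This space has dimension $R$. Each residue class modulo $s$ contains at most two frequencies of $x$. Hence
$$2\|x\|^2\ge\frac1s\sum_{j=1}^sx(u_j)^2\ge\tfrac14e^{2d\operatorname{arccosh}\rho}\|q\|^2,$$
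while $\|1_{I^c}x\|\le\|q\|$.

It remains to show that $\operatorname{arccosh}\rho\ge c_\varepsilon\log\frac1{1-\theta}$. Integrating $\tan u\ge u$ gives $\log\rho\ge\varepsilon\theta^2/2$. Since $\cosh u\le e^{u^2/2}$, we get $\operatorname{arccosh}\rho\ge\sqrt\varepsilon\,\theta$. This suffices when $1-\theta\ge(\varepsilon/\pi)^2$. Otherwise,
$$\operatorname{arccosh}\rho\ge\log\rho\ge\log\frac\varepsilon{\pi(1-\theta)}\ge\frac12\log\frac1{1-\theta}.\qquad∎$$

*Proof of Theorem 2(c).* Let $I$ be the time interval covered by the first $R-1$ windows, so that $\theta=(R-1)/\Omega$. The hypotheses of Lemma 4 hold, and $\tau=3e^{-c_\varepsilon\Lambda}$. Take any ensemble spanning $\mathcal S$.

For every waveform, some $x\in\mathcal S$ with $\|x\|=1$ has its first $R-1$ slow samples equal to zero. The map from $\mathcal S$ to the remaining slow samples has expected squared Hilbert–Schmidt norm at most $R\tau^2$. By Markov's inequality, with probability at least $1-p$,
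$$\|P_{\Omega,W}D\bar x\|_2\le\tau\sqrt{R/p}.$$
Since $\|\bar x\|_2\ge2/\pi$ by (1), the claim follows. ∎

*Proof of Theorem 3.* Put $\theta=(1-2\varepsilon)MR/N$. Then $0<\theta<1$ and $R\le(1-\varepsilon)S\theta$. By averaging over positions, some arc $I$ of length $\theta$ contains at most $N\theta$ reading times. Take $\mathcal S$ from Lemma 4. The space $\mathcal S^M$ has dimension $MR$ and consists of S&C ensembles of rank at most $R$.

The map $Z\mapsto\mathcal A(1_IZ)$ has rank at most $N\theta+K\le(1-\varepsilon)MR$. Its kernel in $\mathcal S^M$ therefore has dimension at least $\varepsilon MR$. On this kernel, $\mathcal AZ=\mathcal A(1_{I^c}Z)$.

On all of $\mathcal S^M$, the map $Z\mapsto\mathcal A(1_{I^c}Z)$ has expected squared Hilbert–Schmidt norm at most $MR\tau^2$. So with probability at least $0.9$, there is a unit vector $Z\in\mathcal S^M$ with $\|\mathcal AZ\|_2\le\tau\sqrt{10/\varepsilon}$.

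Put $\lambda=\delta\sqrt{\varepsilon/10}/\tau$, and fix such an $\mathcal A$ and $Z$. Call $X\in\mathcal S^M$ *good* if the decoder has error below $\lambda/2$ for each of the noise vectors $0$ and $\pm\lambda\mathcal AZ$. All three have norm at most $\delta$.

The ensembles $X$ and $X\pm\lambda Z$ can all produce the observation $\mathcal AX$, so at most one of them is good. Hence the good set and its translates by $\pm\lambda Z$ are disjoint. In the ball of radius $r$ in $\mathcal S^M$, the good set therefore has relative volume at most $\frac13(1+\lambda/r)^{MR}$, which is below $0.4$ for large $r$.

Draw $X_c$ uniformly from this ball, independently of $\mathcal A$. With probability at least $0.9\cdot0.6>1/2$, some admissible noise forces an error of at least $\lambda/2$. By Fubini's theorem, the same holds for some fixed $X_c$. Finally, $\tau\le3e^{-c_\varepsilon S\theta}$ and $\theta\ge MR/(3N)$, which gives the stated bound. ∎
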